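# Necessary and Sufficient Conditions for Benign Overfitting of the Max-Margin Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, matching upper and lower bounds tell us when the minimum-norm interpolator of noisy data generalises. For the max-margin classifier, only sufficient conditions and special regimes have been understood. In this work, we determine its expected excess zero-one risk for every covariance matrix, every signal direction and every dimension $d>n$, up to constant factors and an exponentially small term. The result covers Gaussian logistic regression, Gaussian halfspaces with flipped labels, and Gaussian mixtures. It shows that overfitting is benign if and only if one explicit spectral quantity vanishes. In particular, the max-margin classifier is inconsistent for summable polynomial spectra and for exponential spectra, however large the dimension. The same bounds hold for least-squares interpolation of the labels and for the regularised versions of both methods. The main technical contribution is an approximation of the dual variables of the max-margin problem. Its error is controlled by the error of the classifier itself, and it needs no assumption on the spectrum.

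## 1 Introduction

A predictor that fits all $n$ labels of a noisy training set can still approach the Bayes risk, a phenomenon known as benign overfitting [2, 3]. In classification, the basic example is the max-margin linear classifier, which is also the limiting direction of gradient descent (GD) on the logistic loss [16]. In this work, we determine exactly when this classifier overfits benignly in the standard Gaussian models, and at what rate.

For least squares, the corresponding question has a sharp answer. The low-variance directions of the covariates act as a ridge penalty, and the excess risk of the minimum-norm interpolator is bounded above and below in terms of the covariance spectrum [2, 17]. The proofs start from a closed form for the estimator.

The max-margin classifier has no closed form, and its theory is less complete. Sufficient conditions for benign overfitting are known [5, 6, 9, 13, 15, 19, 21], as are exact limits when $d/n$ converges to a constant [8, 12]. Lower bounds that hold for all interpolators [4, 20] vanish as $d/n$ grows. These results leave a wide gap. For example, they do not decide whether the max-margin classifier is consistent when the covariance eigenvalues are $\lambda_j=j^{-2}$ and $d=n^2$.

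We close this gap. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma=\mathbb E[XX^\top]$, and let $w^*$ be the Bayes direction. Let $v_j$ be the coordinates, in the eigenbasis of $\Sigma$, of the unit vector $v=\Sigma^{1/2}w^*/\|\Sigma^{1/2}w^*\|$. For a regularisation parameter $\eta\ge0$, with $\eta=0$ corresponding to interpolation, set

$$
\tau=\sum_{j>2n}\lambda_j,\qquad \bar\eta=\eta+\frac{\tau}{n},\qquad s_j=\frac{\lambda_j}{\lambda_j+\bar\eta},\qquad s=\sum_j v_j^2s_j,
$$

and define

$$
\Delta=\frac{B+V}{s^2},\qquad B=\sum_j v_j^2(s_j-s)^2,\qquad V=\frac1n\sum_j(1-v_j^2)s_j^2. \tag{1}
$$

We prove that the squared angle between the learned direction and the Bayes direction is of order $\min\{1,\Delta\}$.

### 1.1 Main Contributions

- **(Sufficiency)** The squared angle is $O(\Delta)$ with high probability (Theorem 1). We do not assume that all samples are support vectors, or that $s$ is bounded away from zero.
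- **(Necessity)** A matching lower bound holds for every $\Sigma$ and every $w^*$ (Theorem 2). Hence overfitting is benign if and only if $\Delta\to0$ (Theorem 3). To our knowledge, this is the first such characterisation for the max-margin classifier under general covariance. Table 1 lists explicit rates.
- The max-margin classifier and the least-squares interpolator have expected excess risks of the same order for every spectrum (Corollary 1).
- For fast-decaying spectra, the excess risk stays above a constant with probability exponentially close to one (Theorem 4).

**Table 1.** Rates at interpolation for $d\ge4n$. In the logistic and mixture models with fixed signal strength, the expected excess risk is of order $\min\{1,\Delta\}$, up to an exponentially small term.

| Spectrum | Signal $v$ | Order of $\Delta$ | Benign if and only if |
|---|---|---|---|
| $j^{-\nu}$ with $\nu>1$, or exponential | any | $\gtrsim1$ | never |
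| $j^{-1}$ | top eigenvector | $1/\log(d/n)+1/n$ | $d\gg n$ |
| $j^{-\nu}$ with $\frac12<\nu<1$ | top eigenvector | $(n/d)^{(1-\nu)/\nu}+1/n$ | $d\gg n$ |
| $j^{-\nu}$ with $0<\nu<\frac12$ | top eigenvector | $n/d+d^{1-2\nu}/n$ | $n\ll d\ll n^{1/(1-2\nu)}$ |
| $k\le n$ eigenvalues $L>1$, the rest $1$ | in the top eigenspace | $(k-1)/n+n/d+d/(nL^2)$ | $k\ll n\ll d\ll nL^2$ |

### 1.2 Related Work

Under sufficient overparameterisation every sample is a support vector, and the max-margin classifier equals the least-squares interpolator of the labels [1, 10, 13]. Muthukumar et al. [13] use this to show, for a two-level spectrum, that classification can succeed where regression fails. Their "survival" and "contamination" correspond to our $s$ and $\sqrt{B+V}$. Mixture models are analysed through this equivalence, or through near-orthogonality of the samples, in [5, 6, 9, 18, 19]. These works include two-sided bounds in the regimes they cover.

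Shamir [15] and Zhou et al. [21] show that, when the spectral tail has large effective rank, the max-margin classifier behaves like a minimiser of the squared hinge loss. Zhou et al. deduce consistency for Gaussian covariates under conditions like those of [2]. Our Lemma 3 is a quantitative form of this idea that holds for all spectra, which is what allows it to prove necessity as well.

Montanari et al. [12] compute the limiting error in the proportional regime and derive sufficient conditions for benign overfitting from it. Our bounds do not identify leading constants, but they hold for finite samples and are uniform in $d$ and $\Sigma$.

Wu et al. [20] prove a lower bound for all interpolators in logistic regression with a sparse signal. Buna, Liu and Rebeschini [4] prove one of order $n/d$ for Gaussian mixtures, without sparsity. We use three devices from their proofs: a split into signal and nuisance coordinates, the fact that a constant fraction of the samples has negative signal margin, and the conversion between angles and excess risk.

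**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_\Sigma=\|\Sigma^{1/2}w\|$. We set $x_\pm=\max\{\pm x,0\}$ and $\lambda_j=0$ for $j>d$. Scalar functions act on vectors entrywise, and $\mathbf 1$ is the all-ones vector. The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, may change between lines. They depend only on $\kappa$ in Assumption 1 and on any model parameters or decay exponents that are held fixed. We write $a\ll b$ for $a/b\to0$.

## 2 Problem Setup

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, where $d>n$ and $\Sigma=\mathbb E[XX^\top]$ is positive definite. The zero-one risk is $\mathcal E(w)=\mathbb P(YX^\top w\le0)$. We write $\theta(w)\in[0,\pi]$ for the angle between $\Sigma^{1/2}w$ and $v$. Let $Z=\Sigma^{-1/2}X$, and let $T=Yv^\top Z$ be the signal margin, so that $\mathbb E T^2=1$.

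**Assumption 1 (Noisy labels with Gaussian nuisance).** The vector $(I-vv^\top)Z$ has law $\mathcal N(0,I-vv^\top)$ and is independent of $(v^\top Z,Y)$. Moreover, for some $\kappa\in(0,1)$,

$$
\mathbb E T\ge\kappa,\qquad \mathbb P(T\le-\kappa)\ge\kappa,\qquad \mathbb E e^{\kappa T^2}\le2 .
$$

The first inequality says that the labels carry signal, and the second that they are noisy. We consider three standard models.

- **(L) Logistic model.** $X\sim\mathcal N(0,\Sigma)$ and $\mathbb P(Y=1\mid X)=1/(1+e^{-X^\top w^*})$, with $R=\|w^*\|_\Sigma>0$.
- **(H) Noisy halfspace.** $X\sim\mathcal N(0,\Sigma)$, and $Y$ is $\operatorname{sign}(X^\top w^*)$ flipped independently with probability $p\in(0,\frac12)$.
- **(M) Gaussian mixture.** $X\sim\mathcal N(\widetilde Y\mu,\Sigma_0)$ given a uniform sign $\widetilde Y$, and $Y$ is $\widetilde Y$ flipped independently with probability $p\in[0,\frac12)$. Here $\Sigma=\Sigma_0+\mu\mu^\top$, $w^*=\Sigma_0^{-1}\mu$ and $R=\|\mu\|_{\Sigma_0^{-1}}>0$.

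In each model $w^*$ is Bayes-optimal, and the excess risk is a function of the angle.

**Lemma 1 (Angular calibration).** Each model satisfies Assumption 1 with $\kappa$ depending only on $R$ and $p$. For fixed $R$ and $p$,

$$
\mathcal E(w)-\mathcal E(w^*)\asymp\theta(w)^{2q},
$$

where $q=1$ in (L) and (M), and $q=\frac12$ in (H). In (M) with fixed $p>0$, one value of $\kappa$ serves for all $R\ge1$. Along any sequence of such problems, the excess risk tends to zero if and only if the angle does.

**Estimators:** Let $\varphi(x)=x_+$ or $\varphi(x)=x$. For $\eta>0$, define

$$
\widehat w=\arg\min_w\ \frac1n\sum_{i=1}^n\varphi(1-Y_iX_i^\top w)^2+\eta\|w\|^2 .
$$

For $\eta=0$, let $\widehat w$ be the vector of least norm with $\varphi(1-Y_iX_i^\top w)=0$ for all $i$. The choice $\varphi(x)=x_+$ gives the **max-margin classifier** at $\eta=0$, and the squared-hinge support vector machine at $\eta>0$. The choice $\varphi(x)=x$ gives the least-squares interpolator and ridge regression on the labels.

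**Signal and nuisance coordinates:** We use an orthonormal basis whose first vector is $v$. The matrix with rows $Y_iZ_i^\top$ is then $A=[\,t,\ G\,]$. Here $t\in\mathbb R^n$ has i.i.d. entries distributed as $T$, and $G\in\mathbb R^{n\times(d-1)}$ is a standard Gaussian matrix independent of $t$. Since $d>n$, the matrix $A$ has full row rank almost surely, so $\widehat w$ exists and is nonzero. We write

$$
u=\Sigma^{1/2}\widehat w=(a,h)\in\mathbb R\times\mathbb R^{d-1},\qquad \rho=\|h\|,\qquad S=\Sigma(\Sigma+\bar\eta I)^{-1}.
$$

If $a>0$, then $\tan\theta(\widehat w)=\rho/a$.

**Lemma 2 (Optimality conditions).** There is $\alpha\in\mathbb R^n$ such that, with $\beta=n\bar\eta\,\alpha$,

$$
\beta=\varphi(\mathbf 1-at-Gh+\tau\alpha), \tag{2}
$$

$$
u=\Sigma A^\top\alpha=S\big(u+A^\top\beta/n\big). \tag{3}
$$

Lemmas 1 and 2 are proved in Appendix A.

## 3 Sharp Risk Bounds for the Max-Margin Classifier

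We state the upper bound in Section 3.1 and the lower bound in Section 3.2, and combine them in Section 3.3. Theorems 1–3 hold for both choices of $\varphi$ and every $\eta\ge0$.

### 3.1 Upper Bound

**Theorem 1 (Upper bound).** Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cn}$,

$$
\theta(\widehat w)^2\le C\,\Delta\log(e/\delta).
$$

The proof is in Appendix D. To interpret the bound, think of $s_j$ as the factor by which the estimator shrinks the $j$-th coordinate of the signal. Then $s$ is the surviving fraction of the signal, $B$ measures how uneven the shrinkage is, and $V$ is the noise fitted orthogonally to the signal.

The corresponding bias in regression is $\sum_jv_j^2(1-s_j)^2=B+(1-s)^2$. A classifier is unaffected by rescaling, so the term $(1-s)^2$ is absent from (1). The remaining errors are measured relative to $s$, which may be arbitrarily small.

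#### 3.1.1 New Proof Techniques

**A residual approximation for every spectrum:** The usual way to treat the spectral tail as a ridge penalty is to assume that its Gram matrix is close to a multiple of the identity. That assumption fails for many of the spectra that a lower bound must cover. We avoid it as follows.

**Lemma 3 (Residual approximation).** Let $H\subseteq\mathbb R^{d-1}$ be a deterministic subspace with $\dim H\le n/2-1$. Write $h=h_1+h_2$ with $h_1\in H$ and $h_2\in H^\perp$. With probability at least $1-Ce^{-cn}$,

$$
\big\|\beta-\varphi(\mathbf 1-at-Gh_1)\big\|+n\lambda_{2n+1}\|\alpha\|\le C\sqrt n\,\|h_2\|.
$$

The proof, in Appendix B, shows that one quantity bounds the fluctuation of the tail Gram matrix from above and $\|h_2\|/\|\alpha\|$ from below. Hence the tail can fail to act as a ridge penalty only to the extent that the classifier already has a large nuisance component.

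**Reduction to a curve:** With $H=\{0\}$, Lemma 3 places $\beta$ near the curve $a\mapsto\varphi(\mathbf 1-at)$. This curve is independent of $G$. Both theorems therefore reduce to estimates for a Gaussian process with one real parameter. The approximation errors are proportional to $\rho$, so the argument stays sharp when $s$ is very small.

### 3.2 Lower Bound

**Theorem 2 (Lower bound).** Under Assumption 1, if $n\ge C$, then with probability at least $c$,

$$
\theta(\widehat w)^2\ge c\min\{1,\Delta\}.
$$

This bound holds for each fixed $w^*$, with no prior or worst case over signals. The proof, in Appendix E, has to exclude cancellation between the bias and the fitted noise. It does so simultaneously for all positive values of $a$.

### 3.3 Characterisation of Benign Overfitting

**Theorem 3 (Matching bounds).** Consider (L), (H) or (M) with fixed $R$ and $p$, and let $q$ be as in Lemma 1. For $n\ge C$,

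$$
c\min\{1,\Delta\}^q\le\mathbb E\big[\mathcal E(\widehat w)-\mathcal E(w^*)\big]\le C\min\{1,\Delta\}^q+Ce^{-cn}.
$$

If $d,\Sigma,w^*$ and $\eta$ vary arbitrarily with $n$, then

$$
\mathcal E(\widehat w)-\mathcal E(w^*)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\Delta\to0 .
$$

In (M) with fixed $p>0$, this equivalence also holds when $R\ge1$ varies with $n$.

Since $\Delta$ does not depend on $\varphi$, we obtain the following at once.

**Corollary 1 (Comparison of the two interpolators).** For fixed $R$ and $p$, the expected excess risks of the max-margin classifier and the least-squares interpolator are each at most $C$ times the other, plus $Ce^{-cn}$.

**Corollary 2 (Explicit rates).** For $\eta=0$ and $d\ge4n$, the order of $\Delta$ is as listed in Table 1.

Theorem 3 and Corollary 2 are proved in Appendix F. As an example, take the mixture with $\Sigma_0=I$, $p>0$ and $\|\mu\|\ge1$. This is the last row of the table with $k=1$ and $L=1+\|\mu\|^2$. Overfitting is therefore benign exactly when $n\ll d\ll n\|\mu\|^4$.

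## 4 Inconsistency for Fast-Decaying Spectra

When the spectrum decays quickly, the lower bound holds with probability close to one.

**Theorem 4 (Inconsistency).** Let Assumption 1 hold, let $\eta=0$, and suppose that $\tau\le Kn\lambda_{2n+1}$ for some $K\ge0$. With probability at least $1-Ce^{-cn}$,

$$
\theta(\widehat w)\ge\frac{c}{1+K}.
$$

The proof is in Appendix F. The hypothesis holds with constant $K$, for every $d>n$, if $\lambda_j\asymp j^{-\nu}$ with $\nu>1$ or $\lambda_j\asymp e^{-\nu j}$ with $\nu>0$. By eigenvalue interlacing, it also holds in (M) when $\Sigma_0$ has such a spectrum.

For these spectra, early-stopped GD attains polynomial rates in (L) and (M) when $\|w^*\|$ is bounded [4, 20]. Those works show that interpolation can converge much more slowly when $d$ is of order $n\log n$. Theorem 4 shows that the interpolator selected by GD does not converge to the Bayes risk at all, whatever the growth of $d$.

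## 5 Conclusion

The quantity $\Delta$ determines the risk of the max-margin classifier in noisy Gaussian models, and overfitting is benign exactly when it vanishes. The same quantity governs least-squares classification and the whole regularisation path of both methods.

We have not optimised the dependence of the constants on $\kappa$, and the results do not cover vanishing label noise. The independence and Gaussianity of the nuisance coordinates are also used throughout. Without them, the minimiser of a convex surrogate need not point in the Bayes direction, so a characterisation would require a further approximation term.

## References

1. N. Ardeshir, C. Sanford and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.
2. P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
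3. P. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 2021.
4. A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
5. Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.
6. N. Chatterji and P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
7. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
8. Z. Deng, A. Kammoun and C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. *Information and Inference*, 2022.
9. I. Hashimoto, S. Volgushev and P. Zwiernik. Universality of benign overfitting in binary linear classification. Preprint, 2025.
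10. D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.
11. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
12. A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers: benign overfitting and high dimensional asymptotics in the overparametrized regime. *Annals of Statistics*, 2025.
13. V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR*, 2021.
14. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 2014.
15. O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.
16. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
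17. A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
18. A. Tsigler, L. Chamon, S. Frei and P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. Preprint, 2025.
19. K. Wang and C. Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting, and regularization. *SIAM Journal on Mathematics of Data Science*, 2022.
20. J. Wu, P. Bartlett, M. Telgarsky and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.
21. L. Zhou, F. Koehler, P. Sur, D. Sutherland and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*, 2022.

# Technical Appendices

## Additional Notation and Standard Facts

We write $\Pi_E$ for the orthogonal projector onto a subspace $E$, and $\Phi$ for the standard normal distribution function. We abbreviate $\theta=\theta(\widehat w)$. An event is *overwhelming* if its probability is at least $1-Ce^{-cn}$. By enlarging $C$, we may assume $n\ge4$.

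Both choices of $\varphi$ are nondecreasing, $1$-Lipschitz, positively homogeneous, and equal to the identity on $[0,\infty)$.

We use four standard facts, in which $g$ is a standard Gaussian vector and $x>0$.

- **(F1)** [11] If $M\succeq0$, then $|g^\top Mg-\operatorname{tr}M|\le2\|M\|_F\sqrt x+2\|M\|x$ with probability at least $1-2e^{-x}$.
- **(F2)** [7] For $N\ge n$, the smallest singular value of an $n\times N$ standard Gaussian matrix is at least $\sqrt N-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$.
- **(F3)** [7] An $L$-Lipschitz function of $g$ exceeds its mean by more than $Lx$ with probability at most $e^{-x^2/2}$.
- **(F4)** [14] If $K_1,K_2$ are closed, convex and symmetric about the origin, then $\mathbb P(g\in K_1\cap K_2)\ge\mathbb P(g\in K_1)\,\mathbb P(g\in K_2)$.

## A Proofs Omitted from Section 2

**Proof of Lemma 1.** In (L) and (H), the vector $Z$ is standard Gaussian and $Y$ depends on it only through $\xi=v^\top Z$. This gives the required independence. We have $|T|=|\xi|$ and $\mathbb P(T\le-1)>0$. The mean $\mathbb ET$ equals $\mathbb E[\xi\tanh(R\xi/2)]>0$ in (L), and $(1-2p)\mathbb E|\xi|>0$ in (H). So Assumption 1 holds.

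In whitened coordinates, $w$ and $w^*$ disagree on a double wedge of angle $\vartheta=\theta(w)$. In (H), the excess risk is therefore $(1-2p)\vartheta/\pi$. In (L), polar coordinates give the excess risk

$$
\frac1\pi\int_0^{\vartheta}\int_0^\infty\tanh\Big(\frac{Rr\sin x}{2}\Big)\,re^{-r^2/2}\,dr\,dx .
$$

Concavity gives $\sin x\,\tanh(Rr/2)\le\tanh(Rr\sin x/2)\le Rr\sin x/2$. Hence the integral is of order $1-\cos\vartheta\asymp\vartheta^2$.

In (M), we have $\Sigma w^*=(1+R^2)\mu$. So $w$ is $\Sigma$-orthogonal to $w^*$ exactly when $w^\top\mu=0$. For such $w$, the variables $w^\top X=w^\top(X-\widetilde Y\mu)$ are jointly Gaussian with variances $\|w\|_\Sigma^2$. They are uncorrelated with $w^{*\top}(X-\widetilde Y\mu)$, and so are independent of $(w^{*\top}X,Y)$.

Moreover, $T$ is distributed as $\pm(R+N)/\sqrt{1+R^2}$, where $N\sim\mathcal N(0,1)$ and the sign is independently negative with probability $p$. This gives Assumption 1 for fixed $R$ and $p$. For $R\ge1$ we have $\mathbb ET\ge(1-2p)/\sqrt2$, $\mathbb P(T\le-1/\sqrt2)\ge p/2$ and $T^2\le2+2N^2$. So $\kappa$ is uniform when $p>0$.

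The variable $\widetilde Yw^\top X$ is Gaussian. Computing its mean and variance gives

$$
\mathcal E(w)-\mathcal E(w^*)=(1-2p)\big[\Phi(-R\chi)-\Phi(-R)\big],\qquad \chi=\frac{\cos\vartheta}{\sqrt{1+R^2\sin^2\vartheta}}.
$$

For fixed $R$, this is of order $1-\chi$. If $\vartheta\le\pi/2$, then

$$
1-\chi\asymp1-\chi^2=\frac{(1+R^2)\sin^2\vartheta}{1+R^2\sin^2\vartheta}\asymp\vartheta^2 .
$$

Otherwise $1-\chi\in[1,2]$, which is again of order $\vartheta^2$.

For varying $R\ge1$, write $R\chi=\cos\vartheta/\sqrt{R^{-2}+\sin^2\vartheta}$. Along any subsequence on which $(R,\vartheta)$ converges in $[1,\infty]\times[0,\pi]$, the excess risk tends to zero exactly when $\vartheta$ does. This proves the last claim. ∎

**Proof of Lemma 2.** The vector of margins is $Au=at+Gh$. The first-order conditions give $\widehat w=\sum_i\alpha_iY_iX_i$, where:

- if $\eta>0$, then $n\eta\alpha=\varphi(\mathbf 1-Au)$;
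- if $\eta=0$ and $\varphi(x)=x$, then $Au=\mathbf 1$;
- if $\eta=0$ and $\varphi(x)=x_+$, then $\alpha\ge0$, $Au\ge\mathbf 1$, and $(Au)_i=1$ whenever $\alpha_i>0$.

In each case, checking coordinates gives $(n\eta+\tau)\alpha=\varphi(\mathbf 1-Au+\tau\alpha)$, which is (2). Next, $u=\Sigma^{1/2}\widehat w=\Sigma A^\top\alpha$. Hence $(\Sigma+\bar\eta I)u=\Sigma(u+A^\top\beta/n)$, which gives (3). ∎

## B Proof of the Residual Approximation

**Lemma 4 (Gaussian matrices).** Let $G$ be a standard Gaussian matrix with $n$ rows. For deterministic $M\succeq0$ and $Q$, each of the following holds with probability at least $1-2e^{-n}$:

$$
\|GMG^\top-(\operatorname{tr}M)I\|\le8\sqrt n\|M\|_F+16n\|M\|,\qquad \|GQ\|\le\|Q\|_F+4\sqrt n\|Q\|.
$$

*Proof.* Take a $\frac14$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. Apply (F1) with $x=4n$ to $G^\top z$ for each $z$ in the net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net, which gives the first bound. The second follows by taking $M=QQ^\top$ and using $\|M\|_F\le\|Q\|\|Q\|_F$. ∎

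**Proof of Lemma 3.** In the basis of Section 2, write

$$
\Sigma=\begin{pmatrix}v^\top\Sigma v&m^\top\\ m&\Gamma\end{pmatrix}.
$$

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$, extended by zeros. Interlacing gives $\lambda_j\ge\gamma_j\ge\lambda_{j+1}$. Let $\Gamma_0$ be $\Gamma$ with its $2n$ largest eigenvalues set to zero, and put

$$
\omega=\|\Gamma_0\|_F+\sqrt n\,\gamma_{2n}.
$$

Then $\|\Gamma_0\|\le\gamma_{2n}$ and $0\le\tau-\operatorname{tr}\Gamma_0\le\lambda_{2n+1}\le\gamma_{2n}$.

By (3), $h=(t^\top\alpha)m+\Gamma G^\top\alpha$. Let $E=H+\operatorname{span}(m)$, which has dimension at most $\ell=\lfloor n/2\rfloor$. Then

$$
h_2\in\Gamma G^\top\alpha+E. \tag{4}
$$

**Step 1: A lower bound on $\|h_2\|$.** We show that, on an overwhelming event,

$$
\omega\|\alpha\|\le C\|h_2\|. \tag{5}
$$

We may assume $\omega>0$, so that $d-1\ge2n$. Let $M=\Gamma(I-\Pi_E)\Gamma$. By (4), $\|h_2\|^2\ge\alpha^\top GMG^\top\alpha$.

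The matrix $\Gamma^2-M$ has rank at most $\ell$. By Weyl's inequality, the $j$-th eigenvalue of $M$ is at least $\gamma_{j+\ell}^2$. Let $g_j$ be the image under $G$ of the $j$-th eigenvector of $M$. These vectors are i.i.d. standard Gaussian, and

$$
GMG^\top\succeq\gamma_{2n}^2\sum_{j\le2n-\ell}g_jg_j^\top+\sum_{j>2n-\ell}\gamma_{j+\ell}^2\,g_jg_j^\top .
$$

Since $2n-\ell\ge3n/2$, fact (F2) with $x=\sqrt n/10$ bounds the first term below by $(n\gamma_{2n}^2/100)I$. The second term is positive semidefinite. By Lemma 4, its smallest eigenvalue is at least

$$
\|\Gamma_0\|_F^2-8\sqrt n\,\gamma_{2n}\|\Gamma_0\|_F-16n\gamma_{2n}^2 .
$$

If $\|\Gamma_0\|_F\ge20\sqrt n\gamma_{2n}$, this is at least $\|\Gamma_0\|_F^2/2\gtrsim\omega^2$. Otherwise, $n\gamma_{2n}^2\gtrsim\omega^2$. In both cases $GMG^\top\succeq c\omega^2I$, which proves (5).

**Step 2: The action of $G$ on $h_2$.** Let $E'$ be the sum of $E$ and the range of $\Gamma-\Gamma_0$, so that $\dim E'\le3n$. By Lemma 4, on an overwhelming event,

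$$
\|G\Gamma_0G^\top-\tau I\|\le17\sqrt n\,\omega,\qquad\|G\Gamma_0\|\le4\omega,\qquad\|G\Pi_{E'}\|\le6\sqrt n .
$$

By (4), $h_2=\Gamma_0G^\top\alpha+z$ for some $z\in E'$, and $\|z\|\le\|h_2\|+4\omega\|\alpha\|$. Using (5),

$$
\|Gh_2-\tau\alpha\|\le17\sqrt n\,\omega\|\alpha\|+6\sqrt n\,\|z\|\le C\sqrt n\,\|h_2\|.
$$

**Step 3: Conclusion.** By (2) and the Lipschitz property of $\varphi$,

$$
\|\beta-\varphi(\mathbf 1-at-Gh_1)\|\le\|Gh_2-\tau\alpha\|\le C\sqrt n\,\|h_2\|.
$$

Finally, (5) gives $n\lambda_{2n+1}\|\alpha\|\le\sqrt n\,\omega\|\alpha\|\le C\sqrt n\|h_2\|$. ∎

## C Preliminary Lemmas

### C.1 A block form of $\Delta$

We have $s=v^\top Sv\in(0,1]$. Define $b$, $D$, $\sigma$ and $\Delta_0$ by

$$
S=\begin{pmatrix}s&sb^\top\\ sb&D+sbb^\top\end{pmatrix},\qquad \sigma=\frac{\|D\|_F}{\sqrt n},\qquad \Delta_0=\|b\|^2+\frac{\sigma^2}{s^2}.
$$

The matrix $D$ is a Schur complement of $S$, so $0\prec D\preceq I$. In this notation,

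$$
B=s^2\|b\|^2,\qquad nV=\operatorname{tr}(S^2)-\|Sv\|^2=s^2\|b\|^2+\|D+sbb^\top\|_F^2 .
$$

Since $\|D\|_F\le\|D+sbb^\top\|_F\le\|D\|_F+s\|b\|^2$, we obtain

$$
\Delta_0\le\Delta,\qquad\min\{1,\Delta\}\le4\min\{1,\Delta_0\}. \tag{6}
$$

Also, $\sum_{j>2n}s_j\le n$ by the definition of $\bar\eta$. Therefore

$$
\|D\|_F^2\le\operatorname{tr}D\le\operatorname{tr}S\le3n. \tag{7}
$$

### C.2 The signal margins

Let $I_-=\{i:t_i\le-\kappa\}$ and $I_+=\{i:t_i\ge\kappa/2\}$. By Cauchy–Schwarz, $\kappa\le\mathbb ET\le\kappa/2+\mathbb P(T\ge\kappa/2)^{1/2}$, so $\mathbb P(T\ge\kappa/2)\ge\kappa^2/4$. By the inequalities of Bernstein and Hoeffding, the following event is overwhelming:

$$
\mathbf 1^\top t\ge\frac{\kappa n}{2},\qquad\|t\|^2\le2n,\qquad\min\{|I_-|,|I_+|\}\ge\frac{\kappa^2n}{8}. \tag{8}
$$

In the rest of Appendix C, and in Appendices D and E, we condition on a vector $t$ satisfying (8). Probabilities then refer to $G$.

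### C.3 The residual curve

Define

$$
f(a)=\varphi(\mathbf 1-at),\qquad\psi(a)=\frac{t^\top f(a)}{n},\qquad F_x=\varphi\big((1-|x|)\mathbf 1-xt\big)\quad\text{for }x\in[-1,1].
$$

By homogeneity, $f(a)=(1+|a|)F_x$ at $x=a/(1+|a|)$. The curve $x\mapsto F_x$ is continuous and piecewise linear, with $F_0=\mathbf 1$. By (8),

$$
\|F_x\|\le3\sqrt n,\qquad\|\partial_xF_x\|\le3\sqrt n,\qquad(F_x)_i\ge\kappa\ \text{ for }x\in[0,1],\ i\in I_- . \tag{9}
$$

**Lemma 5 (Noise along the curve).** Let $W=\sup_{x\in[-1,1]}\|DG^\top F_x\|/n$. For $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
W\le\sigma\big(7+3\sqrt{2\log(1/\delta)}\big).
$$

*Proof.* We have $nW\le\|DG^\top\mathbf 1\|+\int_{-1}^1\|DG^\top\partial_xF_x\|\,dx$. For fixed $z$, $\mathbb E\|DG^\top z\|\le\|z\|\|D\|_F$. Hence $\mathbb EW\le7\sigma$. As a function of $G$, the variable $W$ is Lipschitz with constant $3\|D\|/\sqrt n\le3\sigma$. Now apply (F3). ∎

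**Lemma 6 (Nuisance and signal equations).** The estimator satisfies

$$
(I-D)h=\zeta+\frac{DG^\top(\beta-f(a))}{n},\qquad\text{where }\ \zeta=ab+\frac{DG^\top f(a)}{n}. \tag{10}
$$

Moreover, on an overwhelming event,

$$
\|\beta-f(a)\|\le C\sqrt n\,\rho, \tag{11}
$$

$$
\big|a(1/s-1)-\psi(a)\big|\le C\rho+C\|b\|(1+|a|+\rho). \tag{12}
$$

*Proof.* Put $z=h+G^\top\beta/n$. The first block of (3) reads

$$
a=s\big(a+t^\top\beta/n+b^\top z\big).
$$

Substituting this into the second block gives $h=ab+Dz$, which rearranges to (10). Lemma 3 with $H=\{0\}$ gives (11).

The first block also gives

$$
a(1/s-1)-\psi(a)=\frac{t^\top(\beta-f(a))}{n}+b^\top h+\frac{(Gb)^\top\beta}{n}.
$$

By Lemma 4, $\|Gb\|\le5\sqrt n\|b\|$ on an overwhelming event. By (9) and (11), $\|\beta\|\le C\sqrt n(1+|a|+\rho)$. Together with (8) and (11), these bounds prove (12). ∎

## D Proof of the Upper Bound

**Proof of Theorem 1.** We will choose $\varepsilon\in(0,\frac12)$ small, depending only on $\kappa$. In Steps 1–4, the constants $c,C$ do not depend on $\varepsilon$.

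If $\Delta_0>\varepsilon^4$, the theorem follows from $\theta\le\pi$ and (6). So assume $\Delta_0\le\varepsilon^4$. Then $\|b\|\le\varepsilon^2$ and $\sigma\le\varepsilon^2$.

Let $H$ be spanned by the eigenvectors of $D$ with eigenvalue larger than $\varepsilon$. Then

$$
\dim H\le\|D\|_F^2/\varepsilon^2\le\varepsilon^2n\le n/2-1 .
$$

Write $h=h_1+h_2$ as in Lemma 3.

**Step 1: Good events.** We work on the overwhelming event on which Lemma 3 holds for this $H$, Lemma 6 holds, and, by Lemma 4,

$$
\|G\Pi_H\|\le5\sqrt n,\qquad\|GD(I-\Pi_H)\|\le5\varepsilon\sqrt n. \tag{13}
$$

We also need the following bound, for both $J=I_-$ and $J=I_+$:

$$
\sum_{i\in J}\big((Gz)_i\big)_-^2\ge\frac{\kappa^2n}{512}\|z\|^2\qquad\text{for all }z\in H. \tag{14}
$$

For a fixed unit vector $z$, each $(Gz)_i$ is at most $-\frac12$ with probability greater than $0.3$. By Hoeffding's inequality, the square root of the sum in (14) is then at least $\sqrt{|J|}/4$, except with probability $e^{-|J|/200}$.

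Take a $(\kappa/120)$-net of the unit sphere of $H$ with at most $(360/\kappa)^{\varepsilon^2n}$ points. For small $\varepsilon$, the union bound over the net leaves an overwhelming event. By (13) and (8), passing from the net to the sphere reduces the square root by at most $\kappa\sqrt n/24\le\sqrt{|J|}/8$. Since $|J|/64\ge\kappa^2n/512$, this proves (14).

**Step 2: The component $h_2$.** Project (10) onto $H^\perp$. This subspace is invariant under $D$, and $D\preceq\varepsilon I$ on it. By (11) and (13),

$$
\|h_2\|\le2\|\zeta\|+C\varepsilon\rho. \tag{15}
$$

**Step 3: The component $h_1$.** Let $\widetilde f=\varphi(\mathbf 1-at-Gh_1)$. Take the inner product of (10) with $D^{-1}h_1$. The left side becomes $h_1^\top(D^{-1}-I)h_1\ge0$, and $\|D^{-1}h_1\|\le\|h_1\|/\varepsilon$. Hence

$$
\frac{(Gh_1)^\top(f(a)-\widetilde f)}{n}\le\frac{\|h_1\|\|\zeta\|}{\varepsilon}+\frac{(Gh_1)^\top(\beta-\widetilde f)}{n}\le\frac{\|h_1\|\|\zeta\|}{\varepsilon}+C\|h_1\|\|h_2\|,
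$$

where the last step uses Lemma 3 and (13).

Every summand $(Gh_1)_i(f(a)-\widetilde f)_i$ on the left is nonnegative, because $\varphi$ is nondecreasing. Take $J=I_-$ if $a\ge0$ and $J=I_+$ if $a<0$, so that $1-at_i\ge0$ on $J$. If $i\in J$ and $(Gh_1)_i<0$, both arguments of $\varphi$ are nonnegative, and the summand equals $(Gh_1)_i^2$. By (14), the left side is therefore at least $c\|h_1\|^2$. This gives

$$
\|h_1\|\le C\|\zeta\|/\varepsilon+C\|h_2\|.
$$

Combining this with (15) yields $\rho\le C\|\zeta\|/\varepsilon+C\varepsilon\rho$. For small $\varepsilon$, the last term can be absorbed, so

$$
\rho\le\frac C\varepsilon\|\zeta\|\le\frac C\varepsilon\big(|a|\|b\|+(1+|a|)W\big). \tag{16}
$$

**Step 4: The signal coordinate.** Suppose $W\le\varepsilon^2$. Then (16) gives $\rho\le C\varepsilon(1+|a|)$, and (12) becomes

$$
\big|a(1/s-1)-\psi(a)\big|\le C\varepsilon(1+|a|). \tag{17}
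$$

By (8), $\psi(0)\ge\kappa/2$. The function $\psi$ is continuous and piecewise linear, with

$$
-\psi'(a)=\frac1n\sum_it_i^2\,\varphi'(1-at_i)\in[0,2].
$$

For $a<0$, the indices in $I_+$ alone give $-\psi'(a)\ge\kappa^4/32$. Thus $a\le0$ would imply $\psi(a)-a(1/s-1)\ge\kappa^4(1+|a|)/32$. This contradicts (17) for small $\varepsilon$, so $a>0$.

If $a\le1$, then (17) and $\psi(a)\ge\kappa/2-2a$ give $a(1/s+1)\ge\kappa/4$ for small $\varepsilon$. Hence $a\ge\kappa s/8$. This bound also holds trivially if $a>1$.

**Step 5: Conclusion.** Now fix $\varepsilon$. If $W\le\varepsilon^2$, then Step 4 and (16) give

$$
\theta\le\frac\rho a\lesssim\|b\|+\Big(1+\frac1a\Big)W\lesssim\|b\|+\frac Ws .
$$

If $W>\varepsilon^2$, then $\theta\le\pi\lesssim W/s$. By Lemma 5 and (6), we conclude that $\theta^2\lesssim\Delta\log(e/\delta)$. Including the event (8), the total failure probability is at most $\delta+Ce^{-cn}$. ∎

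## E Proof of the Lower Bound

**Lemma 7 (No cancellation).** With probability at least $c$, simultaneously for all $x\in[0,1]$,

$$
\Big\|xb+\frac{DG^\top F_x}{n}\Big\|\ge c\,(x\|b\|+\sigma).
$$

*Proof.* Denote the vector on the left by $\zeta_x$.

**Step 1: A test direction.** Let $e\in\mathbb R^n$ be the indicator vector of $I_-$, normalised to unit length, and let $\Pi=I-ee^\top$. By (8) and (9), $e^\top F_x\ge c_0\sqrt n$ for $x\in[0,1]$, where $c_0=\kappa^2/3$. The vector $g=G^\top e$ is standard Gaussian and independent of $\Pi G$, and

$$
G^\top F_x=(e^\top F_x)\,g+(\Pi G)^\top F_x .
$$

Since $\mathbb E\|Dg\|^4\le3\|D\|_F^4$, the Paley–Zygmund inequality gives $\|Dg\|\ge\|D\|_F/2$ with probability at least $3/16$. By the symmetry $g\mapsto-g$, with probability at least $3/32$ we have in addition $b^\top Dg\ge0$.

Condition on such a $g$, and put $\xi=Dg/\|Dg\|$. The vector $\Pi GD\xi$ can be represented as $\|D\xi\|\,\Pi g'$, with $g'$ standard Gaussian in $\mathbb R^n$. Let $U_x=F_x^\top\Pi g'/\sqrt n$. Since $\|D\xi\|\le\|D\|_F$,

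$$
\|\zeta_x\|\ge\xi^\top\zeta_x\ge\sigma\big(c_0/2-|U_x|\big). \tag{18}
$$

**Step 2: A small-ball estimate.** By (9), $\mathbb EU_x^2\le9$ and $\mathbb E\int_0^1(\partial_xU_x)^2dx\le9$. So the event $\{\int_0^1(\partial_xU_x)^2dx\le18\}$ has probability at least $\frac12$. On this event, $|U_x-U_{x'}|\le\sqrt{18|x-x'|}$.

Let $N$ be the least integer with $\sqrt{18/N}\le c_0/8$. Each event $\{|U_{l/N}|\le c_0/8\}$, for $l=1,\dots,N$, has probability at least $2\Phi(c_0/24)-1$. All $N+1$ events are closed, convex and symmetric in $g'$. By (F4), their intersection has probability bounded below by a positive constant depending only on $\kappa$.

On the intersection, $\sup_{x\in[0,1]}|U_x|\le c_0/4$. By (18), there is therefore a constant $p_0>0$ such that, with probability at least $p_0$,

$$
\|\zeta_x\|\ge c_0\sigma/4\qquad\text{for all }x\in[0,1].
$$

**Step 3: The bias term.** By Lemma 5 with $\delta=p_0/2$, we have in addition $W\le C\sigma$, with joint probability at least $p_0/2$. Then $x\|b\|\le\|\zeta_x\|+W\le C\|\zeta_x\|$. Together with Step 2, this proves the lemma. ∎

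**Proof of Theorem 2.** By Lemma 4 and (7), $\|GD\|\le6\sqrt n$ on an overwhelming event. For $n\ge C$, this event, the event (8), and the events of Lemmas 6 and 7 hold together with probability at least $c$. We work on their intersection.

If $a\le0$ or $\rho>a$, then $\theta\ge\pi/4$ and there is nothing to prove. So assume $a>0$ and $\rho\le a$.

By (10) and (11), $\|\zeta\|\le C\rho$. Moreover, $\zeta=(1+a)\zeta_x$ at $x=a/(1+a)$. Lemma 7 therefore gives

$$
\rho\gtrsim a\|b\|+(1+a)\sigma. \tag{19}
$$

In particular, $\|b\|\lesssim\rho/a\le1$. By (8) and (9), $|\psi(a)|\lesssim1+a$. Inserting these bounds in (12) gives $a/s\lesssim1+a$. Dividing (19) by $a$, we obtain

$$
\tan\theta=\frac\rho a\gtrsim\|b\|+\frac\sigma s\ge\sqrt{\Delta_0}.
$$

Since $\theta\le\pi/4$, we have $\theta\ge(\pi/4)\tan\theta$. The theorem now follows from (6). ∎

## F Proofs of the Remaining Results

**Proof of Theorem 3.** Integrating the tail bound of Theorem 1, and using $\theta\le\pi$, gives $\mathbb E\theta^{2q}\lesssim\min\{1,\Delta\}^q+e^{-cn}$. Theorem 2 gives $\mathbb E\theta^{2q}\gtrsim\min\{1,\Delta\}^q$. Lemma 1 turns these into the stated risk bounds.

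For fixed $\kappa$, the same two theorems show that $\theta\to0$ in probability if and only if $\Delta\to0$. By Lemma 1, in all the stated cases, $\theta\to0$ in probability if and only if the excess risk tends to zero in probability. ∎

**Proof of Corollary 2.**

*Fast decay.* Here $\bar\eta\lesssim\lambda_{2n}$, so $s_j\gtrsim1$ for $j\le2n$. Hence $\Delta\ge V\gtrsim(2n-1)/n\ge1$.

*Slow polynomial decay.* Let $\lambda_j=j^{-\nu}$ with $0<\nu\le1$, and let $v$ be the top eigenvector. Then $B=0$. With $j_0=\max\{1,\bar\eta^{-1/\nu}\}$,

$$
\Delta=\frac1n\sum_{j=2}^d\Big(\frac{1+\bar\eta}{1+\bar\eta j^\nu}\Big)^2\asymp\frac1n\sum_{j=2}^d\min\{1,(j_0/j)^{2\nu}\}.
$$

For $\nu=1$, we have $\bar\eta\asymp\log(d/n)/n$ and $j_0\asymp1+n/\log(d/n)$. For $\nu<1$, we have $\bar\eta\asymp d^{1-\nu}/n$ and $j_0\asymp1+d(n/d)^{1/\nu}$. In both cases $j_0\lesssim d$. The last sum is therefore of order $j_0$ if $\nu>\frac12$, and of order $j_0^{2\nu}d^{1-2\nu}$ if $\nu<\frac12$. Substituting $j_0$ gives the three middle rows.

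*Two-level spectrum.* Here $\bar\eta=d/n-2\asymp d/n$, $B=0$ and $1/s=1+\bar\eta/L$. Hence

$$
\Delta=\frac{k-1}{n}+\frac{d-k}{n}\Big(\frac{1+\bar\eta/L}{1+\bar\eta}\Big)^2\asymp\frac{k-1}{n}+\frac nd+\frac{d}{nL^2}.\qquad∎
$$

**Proof of Theorem 4.** We work on the overwhelming event on which (8) holds and Lemma 3 holds with $H=\{0\}$. If $a\le0$, then $\theta\ge\pi/2$, so assume $a>0$. Since $\eta=0$, Lemma 3 gives

$$
\|\beta\|=\tau\|\alpha\|\le Kn\lambda_{2n+1}\|\alpha\|\le CK\sqrt n\,\rho,\qquad\|f(a)-\beta\|\le C\sqrt n\,\rho .
$$

By (8) and (9), $\|f(a)\|\ge(1+a)\kappa\sqrt{|I_-|}\ge c\,a\sqrt n$. Hence $a\le C(1+K)\rho$, so $\tan\theta\ge c/(1+K)$. After decreasing $c$, the same bound holds for $\theta$. ∎
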